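# How Many Blocks Can Be Combined in Distributed Inference for Spatial Extremes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hector and Reich fit a max-stable process on $K$ spatial blocks and combine the fits with an unusual weight: they invert the sample covariance of all block scores and keep only the diagonal blocks of the inverse. Their theory holds $K$ fixed. We ask how large $K$ can be, relative to the number $n$ of replicates, before their confidence intervals fail. We prove validity when $L(K+L)$ is smaller than $n$ by a power of $\log n$, where $L$ bounds an effective number of independent blocks computed from the data. Nothing is assumed about the dependence between blocks, and the weights need not converge. The only change to the method is to round the pilot estimate used in the weight. The condition is sharp up to the logarithmic factor, and the rounding cannot be dropped. For censored pairwise likelihood on a Brown–Resnick lattice, the unmodified method is valid for $K$ up to $n$ divided by a power of $\log n$. By contrast, the classical optimal weight can give coverage tending to zero as soon as $K/\sqrt n\to\infty$.

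## 1 Introduction

Partitioning a spatial domain makes max-stable models computable, but it creates a high-dimensional problem of its own. With $K$ blocks and $p$ parameters, there are $Kp$ dependent estimating equations to combine. We study the combination rule of Hector and Reich (2022) and obtain three results: (i) a normal approximation for its Wald statistic under arbitrary dependence between blocks, (ii) validity for Brown–Resnick fields with nearly as many blocks as replicates, and (iii) examples showing that the general growth condition is sharp up to logarithms.

Let $C$ be the sample covariance of the stacked block scores. The generalized method of moments (GMM) of Hansen (1982) uses the weight $C^{-1}$, and ordinary meta-analysis uses the weights $(C_{kk})^{-1}$. Hector and Reich use $(C^{-1})_{kk}$, the inverse residual covariance from regressing block $k$ on all the others.

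Because this requires the full inverse, one might expect it to inherit the poor behavior of GMM with many equations. The scores of neighboring blocks may also be nearly collinear, with differences driven by a few storms. Yet their simulations with $Kp=216$ and $n=1000$ report coverages between 0.91 and 0.96 for 95% intervals. This raises the question of what is gained by discarding the off-diagonal blocks *after* inversion.

Our answer rests on two observations. First, the diagonal blocks of $C^{-1}$ split exactly into positive semidefinite contributions from the replicates. The total influence on the weights of all replicates with leverage bounded away from one is therefore bounded, whatever the size or conditioning of $C$. Second, only $O(Kp)$ replicates can have leverage near one. Stein's method turns these facts into a normal approximation without identifying a limit for the weights.

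Section 2 describes the estimator and earlier work. Section 3 gives the general theory, and Section 4 applies it to the Brown–Resnick process. Section 5 contains the sharpness examples and the comparison with the optimal weight. Conditions and proofs are in the appendices.

## 2 Problem Set-up

### 2.1 The Meta-Estimator

We observe $n$ independent and identically distributed replicates. Their law and the number of blocks may depend on $n$, with $Kp\le n$ and $p$ fixed.

Block $k$ of replicate $i$ has score $\psi_{ik}(\theta)\in\mathbb R^p$, and $\psi_i(\theta)\in\mathbb R^{Kp}$ stacks these scores. Let $\hat\theta_k$ be a consistent root of $\Psi_k(\theta)=n^{-1}\sum_i\psi_{ik}(\theta)$, and let $\hat\theta_c=K^{-1}\sum_k\hat\theta_k$. With $\theta_0$ the true value, write
$$
C(\theta)=\frac1n\sum_{i=1}^n\psi_i(\theta)\psi_i(\theta)^\top,\qquad \Sigma=\operatorname{Var}\psi_i(\theta_0),\qquad D_k=E\nabla\psi_{ik}(\theta_0).
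$$
The sensitivity $D_k$ is estimated by $I_k=n^{-1}\sum_iI_{ik}(\hat\theta_c)$. Here $I_{ik}$ may be $\nabla\psi_{ik}$ or, for a pairwise likelihood, minus the sum of outer products of the pair scores. Let $I$ and $D$ be the corresponding $Kp\times p$ stacks.

Let $\operatorname{bd}(\cdot)$ keep the $p\times p$ diagonal blocks of a matrix and set the rest to zero. Given a pilot $\check\theta$, define
$$
W=\operatorname{bd}\{C(\check\theta)^{-1}\},\qquad \hat H=I^\top WI,\qquad \hat\theta_m=\hat H^{-1}\sum_{k=1}^KI_k^\top W_kI_k\hat\theta_k .
$$
For a fixed unit vector $c$, the sandwich variance and Wald statistic are
$$
\hat a=WI\hat H^{-1}c,\qquad \hat V=\hat a^\top C(\hat\theta_c)\hat a,\qquad T=\frac{\sqrt n\,c^\top(\hat\theta_m-\theta_0)}{\hat V^{1/2}}.
$$

The *original* estimator of Hector and Reich takes $\check\theta=\hat\theta_c$. The *rounded* estimator takes for $\check\theta$ the point nearest to $\hat\theta_c$ on the grid $n^{-1/4}\mathbb Z^p$, shifted uniformly at random and independently of the data. Only $W$ is affected. This is a version of Le Cam's discretization device (van der Vaart, 1998, Section 5.7).

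### 2.2 Existing Approaches

Hector and Reich (2022) prove asymptotic normality for fixed $K$. For growing $K$ they refer to work including Hector and Song (2020), which concerns the optimal weight.

Estimating the optimal weight creates a bias that grows with the number of equations (Altonji and Segal, 1996; Newey and Smith, 2004). The many-moment theories of Donald, Imbens and Newey (2003) and Newey and Windmeijer (2009) allow at most $o(\sqrt n)$ equations and bound the covariance eigenvalues away from zero. Caner and Kock (2018) use diagonal weights in high-dimensional linear GMM, which involves no inversion of the full covariance. Guerre and Wang (2026) study aggregation of many estimators with estimated weights. Their estimators are independent, and their weights are assumed close to well-conditioned population weights.

We know of no growing-$K$ theory for the weight $\operatorname{bd}(C^{-1})$. Our proof borrows three ideas: self-bounding functions (Boucheron, Lugosi and Massart, 2000), control of out-of-sample leverage by exchangeability (Cohen et al., 2015), and normal approximation through leave-one-out stability (Austern and Zhou, 2020).

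## 3 Inference with Many Blocks

### 3.1 Two Measures of Dimension

The first measure is computed from the fit:
$$
\hat\kappa=\frac{\operatorname{tr}W}{\lambda_{\min}(\hat H)},\qquad \hat L=\frac{\hat\kappa^2}{\hat V}.
$$
Both are set to infinity if $T$ is undefined. Under our conditions, $\hat\kappa$ has the order of the condition number of the $p\times p$ matrix $\hat H$.

For a scalar common mean, $\hat\kappa=1$ and $\hat L=1/\hat V$. With unit variances and equal weights, this is about $K$ for independent blocks and is bounded for blocks with a fixed positive common correlation. We therefore regard $\hat L$ as an effective number of independent blocks.

The second measure counts influential replicates. Fix an integer $\tau\ge2$ and put $m=n-\lceil n/\tau\rceil+1$. For independent and identically distributed vectors $Y_i\in\mathbb R^{Kp}$, let
$$
r=E\,\#\Big\{i\le m:\ Y_i^\top\Big(\sum_{j\le m}Y_jY_j^\top\Big)^{+}Y_i>1-\frac1\tau\Big\},\tag{1}
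$$
where $+$ denotes the pseudoinverse. Write $r_n$ for this quantity when $Y_i=\psi_i(\theta^*)$ and $\theta^*$ is the grid point nearest to $\theta_0$. Leverages sum to at most $Kp$, so $r_n\le2Kp$ for every distribution.

### 3.2 Arbitrary Dependence between Blocks

Conditions (C1) and (C2) in Appendix A.1 concern one block at a time. Throughout, $Z$ is standard normal and $\beta$ is a sufficiently large constant depending only on the constant in those conditions.

**Theorem 1.** *Under (C1) and (C2), let $L_n\ge1$ satisfy*
$$
L_n(r_n+L_n)\log^\beta n=o(n).\tag{2}
$$
*Then, for the rounded estimator and every closed set $\mathcal F\subset\mathbb R$,*
$$
\limsup_{n\to\infty}P(T\in\mathcal F,\ \hat L\le L_n)\le P(Z\in\mathcal F).\tag{3}
$$
*In particular, $T\to_d\mathcal N(0,1)$ if $P(\hat L\le L_n)\to1$. Whatever the joint law of the blocks, (2) holds if $L_n(K+L_n)\log^\beta n=o(n)$.*

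Thus the probability that a 95% interval misses its target while $\hat L\le L_n$ is asymptotically at most 5%. No eigenvalue, mixing or moment-equivalence condition is imposed on the stacked score. Proposition 1 in Appendix A.2 gives the underlying finite-sample bound.

When $\hat L$ is bounded, any $K=o(n/\log^\beta n)$ is allowed. When leverages are even, $K$ may be proportional to $n$. For example, take $\psi_{ik}(\theta)=Z_{ik}-\theta$ with jointly Gaussian $Z_{ik}$ having bounded variances and any nonsingular covariance. The leverages in (1) are at most those of the design with an added intercept, which are distributed as $m^{-1}+(1-m^{-1})\operatorname{Beta}\{K/2,(m-K-1)/2\}$. Hence $r_n\to0$ whenever $\limsup K/n<1$ and $\tau$ is large enough.

### 3.3 The Estimator without Rounding

Rounding is needed because a nearly singular $C(\theta)$ can have an inverse that changes greatly when $\theta$ moves by $n^{-1/2}$. Eigenvalue conditions exclude this.

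**Theorem 2.** *Under (C1) and (C2), suppose that $\lambda_{\min}(\Sigma)$ is bounded away from zero and $K\log^\beta n=o(n)$. For the original estimator, $\hat L$ is at most a constant multiple of $K$ with probability tending to one. If $L_n\ge1$ satisfies*
$$
P(\hat L\le L_n)\to1\qquad\text{and}\qquad L_n\lambda_{\max}(\Sigma)\log^\beta n=o(n),
$$
*then $T\to_d\mathcal N(0,1)$.*

The last condition is automatic in two opposite cases. One is weak dependence, where $\lambda_{\max}(\Sigma)$ is bounded. The other is bounded $\hat L$, since $\lambda_{\max}(\Sigma)=O(K)$ always holds.

## 4 Application to the Brown–Resnick Process

Let $X$ be a Brown–Resnick process on $\mathbb R^2$ with unit Fréchet margins and semivariogram $\gamma(h)=(|h|/\phi)^\alpha$, where $0<\alpha<2$ (Kabluchko, Schlather and de Haan, 2009). We observe replicates of $\mu+\sigma(X^\xi-1)/\xi$ with $\xi>0$. All five parameters are unknown.

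Fix a threshold $u$ above the lower endpoint. The blocks $\mathcal D_1,\dots,\mathcal D_K$ are disjoint translates of a fixed finite set $\mathcal D_0$ with at least two distinct inter-site distances. The block score is that of the censored pairwise likelihood (Huser and Davison, 2014). Put
$$
\Lambda=-\log P(\text{no site of a replicate exceeds }u),
$$
which is a constant multiple of the extremal coefficient of the whole network.

**Theorem 3.** *Conditions (C1) and (C2) hold in this model. Moreover:*

*(a) If all sites lie in $\mathbb Z^2$, the eigenvalues of $\Sigma$ are bounded away from zero and infinity uniformly in $K$. For the original estimator and every $c$, $T\to_d\mathcal N(0,1)$ whenever $K\log^\beta n=o(n)$.*

*(b) Let the blocks be placed arbitrarily, and let $c^\top\theta=\mu$. If $K\Lambda\log^\beta n=o(n)$, then for the rounded estimator, every fixed $\kappa_0$ and every closed $\mathcal F$,*
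$$
\limsup_{n\to\infty} P(T\in\mathcal F,\ \hat\kappa\le\kappa_0)\le P(Z\in\mathcal F).
$$

Part (a) covers the $5\times5$ blocks used by Hector and Reich. Part (b) permits blocks that interleave arbitrarily closely, so that $\Sigma$ is nearly singular. On a bounded region $\Lambda$ is bounded, and the permitted $K$ is again nearly $n$.

## 5 Examples

All examples have $p=1$ and satisfy (C1) and (C2). The first three show the limits of Theorem 1.

**Theorem 4.**

*(a) For all $z,\epsilon>0$ there is a constant $M$ with the following property. For every sequence $K\to\infty$ with $K\le n/2$, there are models in which both estimators satisfy*
$$
\liminf_{n\to\infty} P(T<-z,\ \hat L\le Mn/K)\ge1-\epsilon.
$$

*(b) There are models with $K=4$ in which, for both estimators, $P(\hat L\le3\sqrt n)\to1$ and $T$ has a limit other than $\mathcal N(0,1)$.*

*(c) There are models with $K=4$ in which, for the original estimator, $P(\hat L\le2)\to1$ and $T$ has a limit with positive mean.*

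By (a) and (b), neither $KL_n$ nor $L_n^2$ may reach order $n$ in a result valid for all joint laws. In (a), coverage can be arbitrarily close to zero. The mechanism is relevant to extremes: the weight moves to the group of blocks that happened to see too few storms. Part (c) shows that Theorem 1 is false without rounding.

Finally, let $T_{\rm opt}$ be the Wald statistic of the two-step GMM estimator with weight $C(\hat\theta_c)^{-1}$. The failure below is an instance of the bias described in Section 2.2. The point is that taking diagonal blocks restores validity on the same data.

**Theorem 5.** *Suppose that $K/\sqrt n\to\infty$ and $K\log^\beta n=o(n)$. There are common-mean models with bounded observations in which $T_{\rm opt}\to-\infty$ in probability, while $T\to_d\mathcal N(0,1)$ for both the original and the rounded estimator.*

## 6 Discussion

Keeping only the diagonal blocks of the inverse changes the order of the number of equations that can safely be combined. For Brown–Resnick fields on a lattice, the unmodified method tolerates nearly $n$ blocks. For arbitrary dependence, the relevant quantity is $\hat L(K+\hat L)/n$. It can be computed from the fit, although our unspecified constants make it only an order-of-magnitude diagnostic.

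The results concern validity, and we make no efficiency claim for the weight. A logarithmic gap remains between Theorems 1 and 4. Theorem 3 assumes a fixed block shape, a fixed threshold and a positive shape parameter. In part (b), the bound on $\hat\kappa$ is checked from the data and is not derived from the model. The spatially varying coefficient model is not covered.

## A Appendices

### A.1 Conditions for asymptotic results

There is a constant $b\ge1$, independent of $n$ and $k$, such that the following hold.

**(C1)** On the ball $|\theta-\theta_0|\le1/b$, $\psi_{ik}$ is twice and $I_{ik}$ once continuously differentiable. These functions and derivatives are bounded there in norm by a variable $M_{ik}$ with $E\exp(M_{ik}^{1/b})\le b$.

**(C2)** We have $E\psi_{ik}(\theta_0)=0$, $EI_{ik}(\theta_0)=D_k$ and $\|D_k^{-1}\|\le b$. The roots are chosen so that $\max_k|\hat\theta_k-\theta_0|\to0$ in probability. Appendix A.3 shows that such roots exist.

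For $x=(x_1,\dots,x_K)\in\mathbb R^{Kp}$ we use the dual norms $\|x\|_1=\sum_k|x_k|$ and $\|x\|_\infty=\max_k|x_k|$, where $|\cdot|$ is Euclidean. The symbols $\lesssim$ and $O$ hide constants independent of $n$ and $K$. The symbol $\tilde O$ also hides a power of $\log n$ depending only on $b$.

### A.2 A bound for self-normalized sums

Fix any $Kp\times p$ matrix $D$ of rank $p$. For block-diagonal $W\succ0$ and $\Delta\succeq0$, set $H=D^\top WD$ and
$$
a(W)=WDH^{-1}c,\qquad \rho(W)^2=(c^\top H^{-1}c)\operatorname{tr}W,\qquad
\delta_W(\Delta)=\frac{\operatorname{tr}\Delta}{\operatorname{tr}W}+\operatorname{tr}(H^{-1}D^\top\Delta D).
$$
Both $a$ and $\rho$ are unchanged by rescaling $W$.

**Lemma 1.** *With $\rho=\rho(W)$ and $\delta=\delta_W(\Delta)$,*
$$
\|a(W)\|_1\le\rho,\qquad \|a(W+\Delta)-a(W)\|_1\le2\delta\rho,\qquad \frac1{1+\delta}\le\frac{\rho(W+\Delta)^2}{\rho^2}\le1+\delta.
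$$

*Proof.* Let $\|z\|_\infty\le1$ and $\hat z=H^{-1}D^\top Wz$. Block-diagonality gives
$$
\hat z^\top H\hat z\le z^\top Wz\le\operatorname{tr}W,\qquad z^\top\Delta z\le\operatorname{tr}\Delta\le\delta\operatorname{tr}W.
$$
Since $a(W)^\top z=c^\top\hat z$, the first claim follows by Cauchy–Schwarz.

Put $y=z-D\hat z$ and $t=(H+D^\top\Delta D)^{-1}c$. As $D^\top Wy=0$,
$$
\{a(W+\Delta)-a(W)\}^\top z=t^\top D^\top\Delta y.
$$
Now $D^\top\Delta D\preceq\delta H$. Hence $t^\top D^\top\Delta Dt\le\delta\,c^\top H^{-1}c$ and $y^\top\Delta y\le4\delta\operatorname{tr}W$, and Cauchy–Schwarz gives the second claim. The third follows from $H\preceq H+D^\top\Delta D\preceq(1+\delta)H$ and $0\le\operatorname{tr}\Delta\le\delta\operatorname{tr}W$. ∎

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed pairs of vectors in $\mathbb R^{Kp}$, with $EX_i=0$ and $\|X_i\|_\infty\le1$. The $Y_i$ are arbitrary, and $r$ is given by (1).

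When $A=\sum_iY_iY_i^\top$ is invertible, put $W=\operatorname{bd}(A^{-1})$, $a=a(W)$, $\rho=\rho(W)$ and
$$
S=\sum_iX_i,\qquad s^2=\sum_i(a^\top X_i)^2,\qquad T^0=\frac{a^\top S}{s},\qquad \delta_i=\delta_W\{\operatorname{bd}(A^{-1}Y_iY_i^\top A^{-1})\}.
$$
The matrices in the last expression sum to $W$, and $\delta_W$ is linear. This gives the key identity
$$
\sum_{i=1}^n\delta_i=1+p.\tag{4}
$$
Let $\delta_*=\max_i\delta_i$, with $\delta_*=0$ if $A$ is singular.

**Proposition 1.** *Let $1\le L\le n/36$. There is a random variable $\chi\in[0,1]$ that vanishes where $T^0$ is undefined and equals one where $A$ is invertible and $n\rho^2\le Ls^2$, such that every 1-Lipschitz $h$ satisfies both*
$$
\big|E[\chi\{h(T^0)-Eh(Z)\}]\big|\lesssim\sqrt{\frac{L(r+L)\log(2K)}{n}}\tag{5}
$$
*and*
$$
\big|E[\chi\{h(T^0)-Eh(Z)\}]\big|\lesssim\log(2K)\sqrt{\frac Ln}\,\Big\{1+\sqrt{nr}+n(E\delta_*^2)^{1/2}\Big\}.\tag{6}
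$$
*The constants depend only on $p$ and $\tau$.*

*Proof. Step 1: localization.* Put $\varepsilon=3\sqrt{L/n}\le1/2$ and
$$
\bar s=\max(s,\rho/\varepsilon),\qquad \chi=\min\{1,\log(\varepsilon\bar s/\rho)\},\qquad v=a/\bar s,
$$
with $\chi=0$ and $v=0$ if $A$ is singular. Let $u_i=v^\top X_i$ and $\bar T=\sum_iu_i$. Then $\|v\|_1\le\varepsilon$ and $\sum_iu_i^2\le1$. Where $\chi>0$, we have $\sum_iu_i^2=1$ and $\bar T=T^0$.

Let $f$ be the bounded solution of $f'(x)-xf(x)=h(x)-Eh(Z)$. It satisfies $|f|\le2$, $|f'|\le1$ and $|f''|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Differentiating the equation gives $|xf'(x)|\le5$, so
$$
|f(\lambda x)-f(x)|\le5|\log\lambda|\qquad(\lambda>0).\tag{7}
$$
We must bound $E[\chi\{\bar Tf(\bar T)-f'(\bar T)\}]$. Put $U=\chi f(\bar T)v$. A superscript $(i)$ will denote a quantity computed without replicate $i$, using the same $\varepsilon$.

*Step 2: high-leverage replicates.* Split the indices into $\tau$ folds of size at most $\lceil n/\tau\rceil$. Let $\mathcal G_i$ be generated by the replicates outside the fold of $i$, and let $A_i$ be the sum of their matrices $Y_jY_j^\top$. Define
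$$
\iota_i=\mathbf 1\{Y_iY_i^\top\preceq(\tau-1)A_i\},\qquad \pi_i=P(\iota_i=0\mid\mathcal G_i),\qquad \mu_i=E(X_i\mid\iota_i=1,\mathcal G_i),
$$
with $\mu_i=0$ if $\pi_i=1$.

A vector has leverage at most $1-1/\tau$ exactly when its outer product is at most $\tau-1$ times the sum of the others. Since $A_i$ has at least $m-1$ terms, exchangeability gives $E\pi_i\le r/m\le2r/n$. Since $EX_i=0$, we also have $\|\mu_i\|_\infty\le\min\{1,\pi_i/(1-\pi_i)\}\le2\pi_i$.

Write $X_i=X_i'+X_i''$ with $X_i'=\iota_i(X_i-\mu_i)$, and put $\zeta^2=\sum_i\|X_i''\|_\infty^2$. The preceding bounds give $E\zeta^2\le6r$. Within a fold, the $X_i''$ are independent and centered given $\mathcal G_i$. Symmetrization and the sub-Gaussian maximal inequality, applied fold by fold, give
$$
E\Big\|\sum_iX_i''\Big\|_\infty\lesssim\sqrt{r\log(2K)}.
$$

Each $X_i'$ is centered given all other replicates, so $E(U^{(i)\top}X_i')=0$. Set $u_i'=v^\top X_i'$ and
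$$
R_i=(U-U^{(i)})^\top X_i'-\chi f'(\bar T)u_iu_i'.
$$
Then
$$
E[\chi\{\bar Tf(\bar T)-f'(\bar T)\}]
=E\Big[U^\top\sum_iX_i''\Big]-E\Big[\chi f'(\bar T)\sum_iu_iv^\top X_i''\Big]+E\sum_iR_i.\tag{8}
$$
Since $\|U\|_1\le2\varepsilon$ and $|\sum_iu_iv^\top X_i''|\le\varepsilon\zeta$, the first two terms are $O\{\varepsilon\sqrt{r\log(2K)}\}$.

*Step 3: the remaining replicates.* We have $R_i=0$ unless $\iota_i=1$ and $A$ is invertible. In that case $Y_i^\top A^{-1}Y_i\le1-1/\tau$, so $A^{(i)}$ is invertible and
$$
W^{(i)}-W=\frac{\operatorname{bd}(A^{-1}Y_iY_i^\top A^{-1})}{1-Y_i^\top A^{-1}Y_i}.
$$
Lemma 1 gives $\|a^{(i)}-a\|_1\le2\tau\delta_i\rho$ and $|\rho^{(i)}-\rho|\le\tau\delta_i\rho$.

Put $\Gamma=\varepsilon(\sqrt n+\|S\|_\infty)\ge1$, and note that $E\Gamma^2\lesssim\varepsilon^2n\log(2K)$. Deleting the $i$th term of $s^2$ changes $\bar s$ by at most $\bar su_i^2$. Replacing $(a,\rho)$ by $(a^{(i)},\rho^{(i)})$ then changes it by at most $\max(2\tau\delta_i\rho\sqrt n,\ \tau\delta_i\rho/\varepsilon)$. Hence
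$$
|\bar s^{(i)}/\bar s-1|\le e_i,\qquad e_i=u_i^2+2\tau\Gamma\delta_i.
$$

Suppose first that $\Gamma\delta_i\le1/(8\tau)$, so that $e_i\le1/2$. With $\lambda=\bar s/\bar s^{(i)}=1+O(e_i)$,
$$
\chi^{(i)}=\chi+O(e_i),\qquad v^{(i)\top}X_i'=\lambda u_i'+O(\varepsilon\delta_i),\qquad \bar T^{(i)}=\lambda\{\bar T-u_i+O(\Gamma\delta_i)\}.
$$
By (7) and Taylor's formula, $f(\bar T^{(i)})=f(\bar T)-u_if'(\bar T)+O(e_i)$. Therefore $|R_i|\lesssim|u_i'|e_i+\varepsilon\delta_i$.

For the other indices, use $|R_i|\lesssim\varepsilon$. By (4), their number is $O\{\min(\Gamma,\Gamma^2\delta_*)\}$. Summing, and using $|u_i'|\le2\varepsilon$,
$$
\sum_i|R_i|\lesssim\varepsilon+\Gamma\sum_i|u_i'|\delta_i+\varepsilon\min(\Gamma,\Gamma^2\delta_*).\tag{9}
$$
By (4), the right side is $O(\varepsilon\Gamma)$. Together with (8), this proves (5).

For (6), use $|u_i'|\le|u_i|+\varepsilon\|X_i''\|_\infty$ to obtain $\sum_i|u_i'|\delta_i\lesssim\sqrt n\,\delta_*+\varepsilon\zeta$. Take expectations in (9) by Cauchy–Schwarz, using the sub-Gaussian bound $(E\Gamma^4)^{1/2}\lesssim\varepsilon^2n\log(2K)$. ∎

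### A.3 Proofs of Theorems 1 and 2

*Block expansions.* Let $B=(6\log n)^b$. By (C1), $\max_{i,k}M_{ik}\le B$ with probability $1-O(n^{-4})$. Let $X_{ik}$ be $\psi_{ik}(\theta_0)\mathbf 1\{M_{ik}\le B\}$ minus its mean, which is $O(n^{-3})$.

By Hoeffding's inequality after truncation, there is an event $\Omega_n$ of probability tending to one on which $\max M_{ik}\le B$ and the following hold uniformly in $k$:

- The sample means of $\psi_{ik}(\theta_0)$, $\nabla\psi_{ik}(\theta_0)$ and $I_{ik}(\theta_0)$, and the entries of $C(\theta_0)$, are within $\tilde O(n^{-1/2})$ of their expectations.
- $n^{-1}\sum_iM_{ik}^2=O(1)$.

On $\Omega_n$, the map $\theta\mapsto\theta-D_k^{-1}\Psi_k(\theta)$ is a contraction, with constant $1/2$, of a fixed small ball around $\theta_0$. It has a unique fixed point there, and we include in $\Omega_n$ the event that this is $\hat\theta_k$ for all $k$. Taylor expansion gives, uniformly in $i$ and $k$,
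$$
|\hat\theta_k-\theta_0|+\|I_k-D_k\|+|\psi_{ik}(\hat\theta_c)-X_{ik}|=\tilde O(n^{-1/2}),\qquad
I_k(\hat\theta_k-\theta_0)=-\Psi_k(\theta_0)+\tilde O(n^{-1}).\tag{10}
$$

*Reduction to Proposition 1.* Let $Y_i=\psi_i(\theta^\dagger)$ for a nonrandom $\theta^\dagger$, and let $W^0=\operatorname{bd}\{C(\theta^\dagger)^{-1}\}$. For a nonrandom $\eta\in[0,1]$, let $\mathcal A$ be the part of $\Omega_n$ on which
$$
\hat L\le L_n\qquad\text{and}\qquad(1+\eta)^{-1}W^0\preceq W\preceq(1+\eta)W^0.
$$
Assume that
$$
L_n(n^{-1}+\eta^2)\log^{\beta'}n\to0\tag{11}
$$
for a large enough $\beta'$. On $\mathcal A$ we have $\hat\kappa\gtrsim1$. Lemma 1, with $I$ in place of $D$, gives $\|\hat a\|_1^2\le\hat\kappa$. Hence $\hat V\lesssim\hat\kappa$, and so $\hat\kappa\lesssim L_n$.

Put $\hat Q=W^{1/2}I/\sqrt{\operatorname{tr}W}$, and define $Q$ likewise from $D$. Then $\|\hat Q-Q\|\le\max_k\|I_k-D_k\|$ and $\|\hat Q^+\|=\hat\kappa^{1/2}$. By (10) and (11), $Q$ has full column rank and $\|Q^+\|\le2\hat\kappa^{1/2}$. For two matrices of full column rank,
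$$
\|\hat Q^+-Q^+\|\le2\|\hat Q^+\|\,\|Q^+\|\,\|\hat Q-Q\|
$$
(Wedin, 1973). Also $\hat a=W^{1/2}(\hat Q^+)^\top c/\sqrt{\operatorname{tr}W}$ and $\|W^{1/2}x\|_1\le\sqrt{\operatorname{tr}W}\,|x|$. It follows that $\|\hat a-a(W)\|_1=\tilde O(\hat\kappa n^{-1/2})$.

Now apply Lemma 1 with $\Delta=(1+\eta)W^0-W$, which satisfies $0\preceq\Delta\preceq3\eta W$. Writing $a=a(W^0)$, we get
$$
\|\hat a-a\|_1=\tilde O\{\hat\kappa(n^{-1/2}+\eta)\},\qquad\rho(W^0)\lesssim\hat\kappa^{1/2}.
$$
Since $c^\top(\hat\theta_m-\theta_0)=\sum_k\hat a_k^\top I_k(\hat\theta_k-\theta_0)$, (10) shows that both
$$
\sqrt n\,c^\top(\hat\theta_m-\theta_0)+n^{-1/2}\sum_ia^\top X_i
\qquad\text{and}\qquad
\hat V^{1/2}-\Big\{n^{-1}\sum_i(a^\top X_i)^2\Big\}^{1/2}
$$
are $\tilde O\{\hat\kappa(n^{-1/2}+\eta)\}$. As $\hat\kappa\le(L_n\hat V)^{1/2}$, both are $o(\hat V^{1/2})$ uniformly on $\mathcal A$.

Apply Proposition 1 to $(X_i/(2B),Y_i)$ with a suitable $L=\tilde O(L_n)$. On $\mathcal A$ we then have $\chi=1$ and $|T+T^0|\le o(1)(1+|T^0|)$. If either (5) or (6) tends to zero, it follows that $E[h(T);\mathcal A]\le Eh(Z)+o(1)$ for every nonnegative Lipschitz $h$. Approximating the indicator of a closed set from above gives
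$$
\limsup P(T\in\mathcal F,\ \mathcal A)\le P(Z\in\mathcal F).\tag{12}
$$

*Proof of Theorem 1.* On $\Omega_n$, the random grid separates $\hat\theta_c$ from $\theta_0$ with probability $\tilde O(n^{-1/4})$. Thus $P(\check\theta=\theta^*)\to1$. Condition on the grid and take $\theta^\dagger=\theta^*$ and $\eta=0$. By Jensen's inequality, the average of (5) over the grid is $\tilde O[\{L_n(r_n+L_n)/n\}^{1/2}]$, which tends to zero. Now (12) gives (3), and the portmanteau theorem gives convergence in distribution. ∎

*Proof of Theorem 2.* Take $\theta^\dagger=\theta_0$ and $\tau=2$. We use the matrix Chernoff inequality (Tropp, 2012). If independent positive semidefinite $N\times N$ matrices have norm at most $R$, and their expected sum has least eigenvalue $\lambda$, then their sum has least eigenvalue below $\lambda/2$ with probability at most $Ne^{-\lambda/(8R)}$.

Apply it to $Y_iY_i^\top\mathbf 1\{\max_kM_{ik}\le B\}$, $i\le m$, with $R=KB^2$. Truncation changes $\Sigma$ by $o(1)$ in norm. With probability $1-O(n^{-4})$, we obtain $\lambda_{\min}(\sum_{i\le m}Y_iY_i^\top)\gtrsim n$ and $\max M_{ik}\le B$.

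On this event all leverages are $\tilde O(K/n)=o(1)$, so $r=O(n^{-3})$. Moreover,
$$
|A^{-1}Y_i|^2=\tilde O(K/n^2),\qquad (A^{-1})_{kk}\succeq(A_{kk})^{-1}\succeq(nB^2)^{-1}\mathrm{Id}.
$$
Since $D_k$ and $D_k^{-1}$ are bounded, $\delta_*=\tilde O(1/n)$ there. Elsewhere $\delta_*\le1+p$. The bound (6) is therefore $\tilde O\{(L_n/n)^{1/2}\}$.

On $\Omega_n$, for every $x$,
$$
\big|\{x^\top C(\hat\theta_c)x\}^{1/2}-\{x^\top C(\theta_0)x\}^{1/2}\big|\lesssim\sqrt K\,|\hat\theta_c-\theta_0|\,|x|.
$$
By (10), $\hat\theta_c-\theta_0=-K^{-1}\sum_kD_k^{-1}\Psi_k(\theta_0)+\tilde O(1/n)$. The leading term has mean square $O\{\lambda_{\max}(\Sigma)/(nK)\}$. The comparison of $W$ with $W^0$ thus holds, with probability tending to one, for some $\eta=\tilde O[\{\lambda_{\max}(\Sigma)/n\}^{1/2}]=o(1)$. Under the stated condition on $L_n$, (11) holds and $P(\mathcal A)\to1$, so (12) gives normality.

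Finally, with probability tending to one, $C(\hat\theta_c)$ has least eigenvalue bounded below and diagonal blocks bounded above. Then every $W_k$ has eigenvalues of order one, so $\hat\kappa\lesssim1$. The identity $I^\top\hat a=c$ gives $\hat V\gtrsim|\hat a|^2\gtrsim1/K$. Hence $\hat L\lesssim K$. ∎

### A.4 Proof of Theorem 3

*The conditions.* For an observation $y_j$, put $t_j=\xi^{-1}\log\{1+\xi(\max(y_j,u)-\mu)/\sigma\}$. Near $\theta_0$, $t_j$ is bounded below. Its derivatives in $\theta$ of each fixed order, and those of the log-Jacobian $(1-\xi)t_j-\log\sigma$, are $O\{1+\log^+X(s_j)\}$.

For a pair of sites, let $d=\{2\gamma(s_1-s_2)\}^{1/2}$, $z_1=d/2+(t_2-t_1)/d$ and $z_2=d-z_1$. The exponent function and its derivatives on the Fréchet scale are
$$
V=e^{-t_1}\Phi(z_1)+e^{-t_2}\Phi(z_2),\qquad -V_j=e^{-2t_j}\Phi(z_j),\qquad -V_{12}=e^{-2t_1-t_2}\Phi'(z_1)/d.
$$
Apart from Jacobians, the pair log-likelihood is $-V$ plus the logarithm of $1$, $-V_1$, $-V_2$ or $V_1V_2-V_{12}$. Derivatives of $\log\Phi$ and $\log\Phi'$ grow polynomially, and those of $\log(e^x+e^y)$ are bounded. All required derivatives are therefore bounded by a polynomial in $\max_{s\in\mathcal D_k}\log^+X(s)$. This variable has an exponential tail, which proves (C1).

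These bounds have all moments, uniformly over nearby parameter values, so we may differentiate under the integral pair by pair. The score is centered, $-D_k$ is the sum of the pair Fisher informations, and
$$
\nabla_\theta E_\theta\psi_{ik}(\theta_0)\big|_{\theta=\theta_0}=-D_k.\tag{13}
$$

The matrix $D_k$ does not depend on $k$. Along a null direction of $D_k$, every pair distribution function has zero derivative above $u$. The margins then show that $t(y)$ and $1/t'(y)=\sigma+\xi(y-\mu)$ have zero derivative for all $y>u$. This forces the $\xi$, $\sigma$ and $\mu$ components to vanish. The extremal coefficients $2\Phi(d/2)$ at two distinct distances force the $\alpha$ and $\phi$ components to vanish. This proves (C2).

*Poisson representation.* The field $X$ is the pointwise maximum of a Poisson process of storms
$$
w(s)=R\exp\{G(s)-\gamma(s-s_0)\}.
$$
Here $R$ has intensity $R^{-2}dR$, and $G$ is centered Gaussian with semivariogram $\gamma$ and $G(s_0)=0$. We take $s_0\in\mathcal D_0$. The intensity $\nu$ of the storms is translation invariant (Kabluchko, Schlather and de Haan, 2009).

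Let $x_0$ be the threshold on the Fréchet scale. Say that a storm *hits* a set if it exceeds $x_0$ somewhere on it. Because of censoring, a block score depends only on the storms that hit that block.

*Part (a), upper bound.* The intensity of storms hitting both $\mathcal D_k$ and $\mathcal D_l$ is
$$
\nu_{kl}\le\frac2{x_0}\sum_{s\in\mathcal D_k,\ s'\in\mathcal D_l}\Big[1-\Phi\big(\sqrt{\gamma(s-s')/2}\big)\Big].
$$
Deleting these storms makes the two scores independent. It changes them with probability at most $\nu_{kl}$ and does not increase their envelopes. Cauchy–Schwarz gives $\|\Sigma_{kl}\|\lesssim\nu_{kl}^{1/2}$ for $k\ne l$. This is summable over the lattice, so $\lambda_{\max}(\Sigma)\lesssim1$.

*Part (a), lower bound.* We may take $\mathcal D_0\subset\mathbb Z^2$. Let $\mathcal E_k$ be the set of storms that hit $\mathcal D_k$ but not $\mathbb Z^2\setminus\mathcal D_k$. These sets are disjoint for $k=1,\dots,K$. Given the storms outside their union, the block scores are independent. By translation invariance,
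$$
\Sigma\succeq\operatorname{diag}(Q_0,\dots,Q_0),\qquad Q_0=E\operatorname{Var}(\psi_0\mid\text{storms outside }\mathcal E_0),
$$
where $\psi_0$ is the score of $\mathcal D_0$ at $\theta_0$. It remains to show that $Q_0\succ0$.

Suppose that $x^\top Q_0x=0$. Let $\mathcal B\subset(0,\infty)^{\mathcal D_0}$ be the set of Fréchet-scale observations at which $x^\top\psi_0$ differs from its fully censored value. With positive probability, no storm outside $\mathcal E_0$ hits $\mathcal D_0$. Comparing configurations with no storm and with one storm in $\mathcal E_0$ then gives
$$
\nu\{w|_{\mathcal D_0}\in\mathcal B,\ w\le x_0\text{ on }\mathbb Z^2\setminus\mathcal D_0\}=0.\tag{14}
$$

The increments of $G$ have spectral density proportional to $|\omega|^{-2-\alpha}$. Its Cameron–Martin space therefore contains every smooth compactly supported function vanishing at $s_0$. Consequently, rescaling finitely many lattice values of $w$ outside $\mathcal D_0$ preserves $\nu$-null sets. Thus (14) remains true when $x_0$ is replaced by any larger constant at finitely many such sites.

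By Borel–Cantelli, $w(s)\to0$ along the lattice for $\nu$-almost every $w$. A countable union now gives $\nu\{w|_{\mathcal D_0}\in\mathcal B\}=0$. Since $\alpha<2$, this marginal of $\nu$ has a positive density, so $\mathcal B$ is Lebesgue null.

The block observations have a Lebesgue density under every nearby $\theta$, and $\psi_0$ depends only on their censored values. Hence $E_\theta x^\top\psi_0$ is constant in $\theta$, and (13) gives $x=0$. Theorem 2 completes part (a).

*Part (b).* The number $N$ of storms hitting the network is Poisson with mean $\Lambda$, and $1\lesssim\Lambda\lesssim K$. Multiplying the intensity by $t$ gives these storms the likelihood ratio $t^Ne^{-(t-1)\Lambda}$. It also replaces $X$ by $tX$ in law, which changes $(\mu,\sigma)$ to $(\mu+\sigma(t^\xi-1)/\xi,\ \sigma t^\xi)$.

Let $g$ be the derivative of this parameter curve at $t=1$, so that $c^\top g=\sigma$. Differentiating and using (13) gives $\operatorname{Cov}\{\psi_i(\theta_0),N\}=-Dg$. By Cauchy–Schwarz,
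$$
x^\top\Sigma x\ge(x^\top Dg)^2/\Lambda\qquad\text{for all }x.
$$
On $\Omega_n\cap\{\hat\kappa\le\kappa_0\}$, we have $\|\hat a\|_1^2\le\kappa_0$. Therefore $\hat a^\top Dg=\sigma+o(1)$ and $\hat V=\hat a^\top\Sigma\hat a+\tilde O(n^{-1/2})$. Since $\Lambda^2\log^\beta n=o(n)$, we conclude that $\hat V\gtrsim1/\Lambda$ and $\hat L\lesssim\Lambda$. Apply Theorem 1 with $L_n$ a constant multiple of $\Lambda$ and $r_n\le2Kp$. ∎

### A.5 Proofs of Theorems 4 and 5

Throughout, $\theta_0=0$, and the random variables used in each construction are independent unless stated otherwise.

*Proof of Theorem 4(a).* Put $x=z+1$ and choose $g\ge2$ with $\Phi(\sqrt2x)^g<\epsilon$. Divide the blocks into $g$ groups of size $J$ or $J+1$, where $J=\lfloor K/g\rfloor$. Define $\pi$ by $n\pi=J+x\sqrt J$, so that $g\pi\le1/2+o(1)$.

Each replicate has a storm in exactly one group $j$, with probability $\pi$ for each $j$, or has no storm. Let $E_{ij}$ be the indicator and $N_j=\sum_iE_{ij}$. For $k$ in group $j$, set
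$$
\psi_{ik}(\theta)=E_{ij}(1+e_{ik}/n)-\pi+\epsilon_ne_{ik}'-\theta,
$$
where $e_{ik},e'_{ik}$ are uniform on $[-1,1]$ and $0<\epsilon_n\le1/n$. Almost surely, $C(\theta)$ is invertible for all $\theta$.

Let $\mathcal E$ be the event that some replicate has no storm and some $N_j\le J-2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $P(\min_jN_j\ge J-1)\le\prod_jP(N_j\ge J-1)$. The central limit theorem gives $\liminf P(\mathcal E)\ge1-\epsilon$.

Let $C_0(\theta)$ be $C(\theta)$ with $\epsilon_n=0$. On $\mathcal E$, its null vectors $y$ are the solutions of
$$
(\pi+\theta)\sum_ky_k=0,\qquad \sum_{k\text{ in group }j}(1+e_{ik}/n)y_k=0\quad\text{whenever }E_{ij}=1.
$$
A nonzero solution exists, by counting equations in a group with $N_j\le J-2$. Almost surely, every solution vanishes on the groups with $N_j>J$.

Fix $n$ and let $\epsilon_n\to0$ and $\theta\to\theta'$. Then $\operatorname{tr}C(\theta)^{-1}\to\infty$, so every limit point of $C(\theta)^{-1}/\operatorname{tr}C(\theta)^{-1}$ is annihilated by $C_0(\theta')$. The normalized weight of the groups with $N_j>J$ thus tends to zero, uniformly for $|\theta|\le4$. Choose $\epsilon_n$ so that this weight is at most $1/n$ on $\mathcal E$, outside an event of probability $1/n$. This covers both pilots.

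Let $\omega_j$ be the normalized weight of group $j$. On the resulting event,
$$
n\hat\theta_m\le-x\sqrt J+O(1),\qquad n\hat V=J\Big\{\sum_j\omega_j^2-\pi+o_P(1)\Big\},
$$
where we used $N_j/J\to1$ in probability and $\sqrt n\,\hat\theta_c=O_P(1)$. Since $1/g\le\sum_j\omega_j^2\le1$, outside an event of vanishing probability we get $T<-z$ and $\hat L\le4g^2n/K$. ∎

*Proof of Theorem 4(b) and (c).* Use the four scores $P_1\pm\epsilon_nQ_1$ and $P_2\pm\epsilon_nQ_2$, viewed as vectors in $\mathbb R^n$. Let $\Pi$ project onto the orthogonal complement of $P_1,P_2$. When these four vectors are linearly independent, block inversion shows that the normalized weights $\omega_1,\omega_2$ of the two pairs satisfy
$$
\omega_1/\omega_2\to|\Pi Q_2|^2/|\Pi Q_1|^2\qquad(\epsilon_n\to0),
$$
uniformly for $\theta$ in compact sets. Choose $\epsilon_n$ so small that (C1) and (C2) hold, the perturbations and their derivatives are $O(n^{-2})$, and the weights are within $n^{-2}$ of these limits with probability tending to one. Below, $F,F',e,e'$ are vectors of random signs.

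For (b), let $E$ have Bernoulli entries with mean $\pi=1/(2\sqrt n)$. Put $J=n\pi$, $N=\sum_iE_i$ and, entrywise,
$$
P_1=E-\pi+F-\theta,\quad P_2=E-\pi-F-\theta,\quad Q_1=Ee,\quad Q_2=\sqrt\pi\,e'.
$$
The vectors $P_1,P_2$ lie in a three-dimensional space independent of $e,e'$. Hence $|\Pi Q_1|^2=N+O_P(1)$ and $|\Pi Q_2|^2=J+O_P(1)$, uniformly in $\theta$.

The variables $Z_1=(N-J)/\sqrt J$ and $Z_2=n^{-1/2}\sum_iF_i$ are asymptotically independent standard normals. We have $\omega_1-\omega_2=-\{Z_1+o_P(1)\}/(2\sqrt J)$. As $n=4J^2$,
$$
n\hat\theta_m=\sqrt J\{Z_1(1-Z_2)+o_P(1)\},\qquad n\hat V=J\{1+Z_1^2+o_P(1)\}.
$$
Thus $P(\hat L\le3\sqrt n)\to1$. The limit of $T$ has second moment $2E\{Z^2/(1+Z^2)\}$, which is less than one by Jensen's inequality.

For (c), take $P_1=F-\theta$, $P_2=2F'-\theta$, $Q_1=\exp(n\theta)e$ and $Q_2=e'$. Let $Z_1,Z_2$ be the standardized sums of $F,F'$. Then $\sqrt n\,\hat\theta_c=(Z_1+2Z_2)/2+o_P(1)$, and the limiting weight ratio is $\exp(-2n\hat\theta_c)\{1+o_P(1)\}$. Consequently $P(\hat L\le2)\to1$ and
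$$
T=Z_1\mathbf 1\{Z_1+2Z_2<0\}+Z_2\mathbf 1\{Z_1+2Z_2>0\}+o_P(1).
$$
The limit has mean $\Phi'(0)/\sqrt5>0$. ∎

*Proof of Theorem 5.* Let $F_i$ be random signs, let $e_{ik}$ be uniform on $[-1,1]$, and set
$$
\psi_{ik}(\theta)=F_i+\mathbf 1\{F_i=1\}e_{ik}-\theta.
$$
Then $\Sigma=\mathbf 1\mathbf 1^\top+\mathrm{Id}/6$. The replicates with $F_i=-1$ alone give $\hat V\ge1/2+o_P(1)$. Theorems 1 and 2 therefore apply with $L_n=3$.

Let $\Xi$ be the matrix $(e_{ik})$ restricted to rows with $F_i=1$. The optimal coefficients minimize $|(1-\hat\theta_c)\mathbf 1+\Xi a|^2$ subject to $\mathbf 1^\top a=1$. Put $a_0=\mathbf 1/K$, and let $\Pi$ project onto $\{\Xi y:\mathbf 1^\top y=0\}$. This space has dimension $K-1$ with probability tending to one. Solving the least-squares problem gives
$$
n\hat\theta_{\rm opt}=\sum_iF_i+\mathbf 1^\top(\mathrm{Id}-\Pi)\Xi a_0-(1-\hat\theta_c)\mathbf 1^\top\Pi\mathbf 1.
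$$
The law of $\Xi$ is invariant under sign changes of its rows. Averaging over these signs, the second term has mean zero and variance at most $n$, while $\mathbf 1^\top\Pi\mathbf 1$ has mean $K-1$ and variance at most $2K$. Thus
$$
n\hat\theta_{\rm opt}=-K\{1+o_P(1)\}+O_P(\sqrt n).
$$
The estimated variance of $\sqrt n\,\hat\theta_{\rm opt}$ is at most $a_0^\top C(\hat\theta_c)a_0\le16$. Since $K/\sqrt n\to\infty$, $T_{\rm opt}\to-\infty$ in probability. ∎
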